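\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dv}[1]{\overset{#1}{D}}
\newcommand{\Ls}[1]{\overset{#1}{L}}
\newcommand{\ED}[1]{\overset{#1}{E\!D}}
\newcommand{\EL}[1]{\overset{#1}{E\!L}}
\newcommand{\hth}{\hat\theta}
\newcommand{\bX}{\bar X}

\title{When does the $\alpha$-divergence risk of the maximum likelihood estimator suffer from the dimension? The case of log-concave exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a full exponential family whose sufficient statistic has a log-concave Lebesgue density on $\R^p$, and the risk of the maximum likelihood estimator from $n$ observations with respect to the logarithmic (R\'enyi) form of $\alpha$-divergence. For each $\alpha\in[-1,1)$ we prove that the risk is $(1+o(1))\,p/2n$ as $n\to\infty$, uniformly in the model, the parameter and the dimension. No relation between $n$ and $p$ is required. The value $\alpha=1$, on which A.I.C. is based, is exceptional. There the same law holds if $n/\log^2(2p)\to\infty$, but in some models it fails by an unbounded factor if $n\le \log p/\log\log p$. The proofs use recent inequalities of Letwin and of Chen and Klartag for log-concave distributions.
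\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62F12; Secondary 62B10, 52A23

\section{Introduction}
\label{sec:int}
Sheena \cite{Sheena1} proposed the $\alpha$-divergence risk of the maximum likelihood estimator (m.l.e.) as a common scale for the difficulty of parametric models. For a fixed regular model with $p$ parameters, he expanded this risk as $p/2n+O(n^{-2})$ and identified the second term geometrically. The first term depends neither on $\alpha$ nor on the shape of the model, and it is the source of the penalty in A.I.C. His normal example shows, however, that the second term can grow faster with $p$ than the first. To use the scale for large models, we need answers to two questions:\\
1. How large must $n$ be, compared with $p$, for the risk to be close to $p/2n$?\\
2. Does the answer depend on $\alpha$?

We treat these questions for exponential families whose sufficient statistic has a log-concave density. Examples are the exponential tilts of the uniform distribution on any convex body, normal location families truncated to any convex set, and families generated by linear images of independent gamma variables with shapes at least one. No independence between coordinates, sparsity or bound on the parameter is assumed. Because $\alpha$-divergence is bounded when $|\alpha|<1$, we use its logarithmic form and then translate the result back. The answers are as follows.
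\begin{itemize}
\item For each $\alpha\in[-1,1)$, the ratio of the risk to $p/2n$ tends to one as $n\to\infty$, uniformly over all such models of all dimensions (Theorem \ref{th1}).
\item For $\alpha=1$, the ratio tends to one if $n/\log^2(2p)\to\infty$ (Theorem \ref{th2}). So the penalty of A.I.C. is correct to first order in these models with as many as $\exp(o(\sqrt n))$ parameters.
\item For $\alpha=1$, a condition of this logarithmic kind is unavoidable. If $p\ge (Cn)^n$, the ratio can be of order $p^{1/n}/n$ or larger (Theorem \ref{th3}).
\end{itemize}
For $|\alpha|>1$ the risk can be infinite for every $n$, even when $p=1$. We do not determine the exact threshold for $\alpha=1$; our bounds place it between $\log p/\log\log p$ and $\log^2p$.

The closest statistical works are those on exponential families of growing dimension by Portnoy \cite{Portnoy}, Barron and Sheu \cite{BS} and Sheena \cite{Sheena2}, and the finite sample theories of Ostrovskii and Bach \cite{OB} and Spokoiny \cite{Spok}. They cover models that we do not. Their method is to expand the likelihood near the true parameter, which requires the dimension, or an effective dimension, to be small compared with $n$. When $p\gg n$ the m.l.e. lies far outside the region where such an expansion is valid. Finite sample bounds for the likelihood ratio, mainly in logistic regression, are given by Chardon, Pathak and Zhivotovskiy \cite{CPZ}. For $n=1$ and $\alpha=-1$, our risk is the mean of the Cram\'er transform, which was studied in convex geometry by Brazitikos and Chasapis \cite{BC} and Giannopoulos and Tziotziou \cite{GT}.

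We replace the expansion by two global arguments. The risk is bounded above by the mutual information between the sufficient statistic and a weighted partial sum. It is bounded below by the volume distortion along $e$-geodesics. Both bounds are then evaluated with dimension-free inequalities from the preprints of Letwin \cite{Letwin} and Chen and Klartag \cite{CK}. The latter sharpens a theorem of Klartag and Lehec \cite{KL1}. Up to constants, which do not matter here, both inequalities also follow from the Kannan--Lov\'asz--Simonovits conjecture, of which a proof is presented in \cite{BKL}.

The setting is the following. Let $\mu$ be a probability measure on $\R^p$, and put
\[
\psi(\theta)\triangleq\log\int e^{\ip{\theta}{x}}d\mu,\qquad
\Theta\triangleq\{\theta\mid\psi(\theta)<\infty\},\qquad
f(x;\theta)\triangleq e^{\ip{\theta}{x}-\psi(\theta)} .
\]
The model is $\mathcal P=\{f(x;\theta)\,d\mu\mid\theta\in\Theta\}$. We impose one condition.
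\begin{center}
\textbf{C.1} \quad $\mu$ has a log-concave density with respect to Lebesgue measure on $\R^p$.
\end{center}
The m.l.e. $\hth$ from independent observations $X_1,\dots,X_n$ then exists almost surely and solves $\nabla\psi(\hth)=\bX$. With $a\triangleq(1-\alpha)/2$, define for $\alpha\ne\pm1$
\[
\Ls{\alpha}[\theta_1:\theta_2]\triangleq\frac{-1}{a(1-a)}\log\int f^{a}(x;\theta_1)f^{1-a}(x;\theta_2)\,d\mu,
\qquad
\Dv{\alpha}\triangleq\frac{1-\exp\{-a(1-a)\Ls{\alpha}\}}{a(1-a)} .
\]
Here $\Dv{\alpha}$ is the $\alpha$-divergence of \cite{Sheena1}, and $a\Ls{\alpha}$ is R\'enyi's divergence of order $a$. At the end points the two agree: they equal $\KL(\theta_1\|\theta_2)$ for $\alpha=-1$ and $\KL(\theta_2\|\theta_1)$ for $\alpha=1$. The risks are
\[
\EL{\alpha}\triangleq E_\theta\bigl[\Ls{\alpha}[\hth:\theta]\bigr],\qquad
\ED{\alpha}\triangleq E_\theta\bigl[\Dv{\alpha}[\hth:\theta]\bigr].
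\]

Section \ref{sec:main} derives the theorems and their corollaries, and Section \ref{sec:ex} gives examples. Appendix 1 states the known results that we use and proves three lemmas. Appendix 2 contains the longer proofs for $\alpha=1$.

We write $C,c$ for positive universal constants, which may change between lines. Further, $h(\cdot)$ is differential entropy, $I(\cdot\,;\cdot)$ is mutual information, $\|\cdot\|$ is the Hilbert--Schmidt norm, and $Z$ is a standard normal vector independent of everything else. We also use
\begin{align*}
&g(\theta)\triangleq\nabla^2\psi(\theta),\qquad
\psi^*(x)\triangleq\sup_\theta\{\ip{\theta}{x}-\psi(\theta)\},\qquad
S_n\triangleq X_1+\dots+X_n,\\
&\Delta(Y)\triangleq\KL(Y\,\|\,\text{the normal law with the same mean and covariance}),\qquad
\Delta_n\triangleq\Delta(S_n).
\end{align*}

\section{Risk of M.L.E. without Restriction on the Dimension}
\label{sec:main}
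Condition C.1 and the risks are preserved when we replace $\mu$ by the true distribution and make an affine change of variables. We therefore assume that the true parameter is $0$ and that $\mu$ is \textit{isotropic}, that is, it has mean $0$ and covariance $I$. Then $\psi\ge0$ and $\psi^*\ge0$. We abbreviate $\Ls{\alpha}[\hth:0]$ to $\Ls{\alpha}$, so that
\begin{equation}
\label{losses}
\Ls{-1}=\psi^*(\bX),\qquad \Ls{1}=\psi(\hth),\qquad
\Ls{\alpha}=\frac{a\psi(\hth)-\psi(a\hth)}{a(1-a)}\quad(|\alpha|<1).
\end{equation}
For $0<b\le1$, let $m_b(x)\triangleq\nabla\psi(b\nabla\psi^*(x))$. Thus $m_b(\bX)$ is the mean parameter of the point $b\hth$ on the $e$-geodesic from the true distribution to the estimated one. With $\gamma(s)\triangleq\ip{\hth}{g(s\hth)\hth}$, we have
\begin{equation}
\label{geod}
\psi^*(m_b(\bX))=\int_0^b s\gamma(s)\,ds,\qquad
\frac{d}{db}\,\frac{\psi(b\hth)}{b}=\frac{\psi^*(m_b(\bX))}{b^2}.
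\end{equation}
Hence each loss is an average along this geodesic:
\begin{equation}
\label{average}
\Ls{\alpha}=\frac1{1-a}\int_a^1\frac{\psi^*(m_b(\bX))}{b^2}\,db\qquad(-1<\alpha\le1).
\end{equation}
Since $\psi^*(m_b(\bX))$ increases with $b$, we also have $\Ls{\alpha}\le\Ls{-1}/a$ for $-1\le\alpha<1$.

We need the following two estimates, which are Lemmas \ref{lem:ent} and \ref{lem:vol} of Appendix 1:
\begin{gather}
\Delta_n\le Cp\,\frac{\log 2n}{n}\qquad(n\ge1),\label{ent}\\
\log N_\beta\le\frac p2\log\frac{2\pi}{\beta}+\frac{Cp}{\sqrt\beta},\qquad
N_\beta\triangleq\int e^{-\beta\psi^*(x)}dx\qquad(\beta\ge1).\label{vol}
\end{gather}

First we bound the risk for $\alpha=-1$ from above. Let $U$ be a random vector with cumulant function $\psi_U$. By the Donsker--Varadhan inequality, any law $\nu$ with mean $x$ satisfies $\psi_U^*(x)\le\KL(\nu\|\text{law of }U)$. Applying this to the conditional law of $U$ given another random element $W$, we get
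\begin{equation}
\label{channel}
E\bigl[\psi_U^*(E[U|W])\bigr]\le I(U;W).
\end{equation}
Take $U=S_j$ and $W=S_n$ with $j<n$. Then $E[U|W]=j\bX$ and $\psi_U^*(jx)=j\psi^*(x)$, so that
\begin{equation}
\label{increment}
j\,\EL{-1}\le h(S_n)-h(S_{n-j})\le\frac p2\log\frac n{n-j}+\Delta_{n-j}.
\end{equation}
The vector $\bX$ is the average of the $n$ leave-one-out means. Hence $h(S_n/n)\le h(S_{n-1}/(n-1))$ by (F2) of Appendix 1. The choices $j=1$ and $j=\lfloor\sqrt n\rfloor$ in \eqref{increment} now give, for $n\ge2$,
\begin{equation}
\label{upperKL}
\EL{-1}\le p\log\frac n{n-1},\qquad\qquad
\EL{-1}\le\frac p{2n}\Bigl(1+\frac{C\log n}{\sqrt n}\Bigr).
\end{equation}

Next we prove a lower bound for all $\alpha\in[-1,1]$. Let $e^{-V}$ be the density of $\bX$. It is log-concave, so $\operatorname{Var}V(\bX)\le p$ by (F2), and
\[
E[V(\bX)]=\frac p2\log\frac{2\pi e}{n}-\Delta_n .
\]
The map $m_b$ is smooth and injective. Its Jacobian at $\bX$ is $K_b=b^p\det g(b\hth)/\det g(\hth)$. By Lemma \ref{lem:metric} of Appendix 1 and \eqref{geod},
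\[
\log K_b\ge p\log b-\Bigl(8p\int_b^1\gamma(s)\,ds\Bigr)^{1/2}\ge p\log b-\bigl(8p\,\psi^*(\bX)/b\bigr)^{1/2}.
\]
Put $\beta=n/b^2$ and
\[
\Xi\triangleq\beta\psi^*(m_b(\bX))+\log N_\beta-V(\bX)-\log K_b .
\]
The change of variables $y=m_b(x)$ shows that $E[e^{-\Xi}]\le1$. Inserting \eqref{ent} and \eqref{vol} in the definition of $\Xi$, we obtain
\[
\frac{n}{b^2}\psi^*(m_b(\bX))\ge\frac p2+\Xi+\bigl\{V(\bX)-E[V(\bX)]\bigr\}-\bigl(8p\,\psi^*(\bX)/b\bigr)^{1/2}-\frac{Cp}{\sqrt n}.
\]
Integrate this over an event $\mathcal E$ of probability $q$. Since $\Xi\ge1-e^{-\Xi}$, the term $\Xi$ contributes at least $q-1$. The term in braces contributes at least $-\sqrt{p(1-q)}$. The square root contributes at least $-Cp/\sqrt{bn}$, by \eqref{upperKL}. The average of $b^{-1/2}$ over $[a,1]$ is at most $2$. Therefore \eqref{average}, or the case $b=1$ if $\alpha=-1$, gives
\begin{equation}
\label{lower}
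n\,E\bigl[\Ls{\alpha}\,1_{\mathcal E}\bigr]\ge\frac{qp}2-\frac{Cp}{\sqrt n}-2\sqrt{p(1-q)}
\qquad(-1\le\alpha\le1,\ n\ge2).
\end{equation}
In particular $\EL{\alpha}\ge(p/2n)(1-C/\sqrt n)$.

It remains to match this from above when $|\alpha|<1$. We use \eqref{channel} again, but give some of the observations the weight $a$. Let $1\le k\le j\le n/4$, and put
\[
U=S_j+a(S_{j+k}-S_j),\qquad w=j+ak,\qquad v=j+a^2k .
\]
Then $E[U|S_n]=w\bX$ and $\psi_U(\theta)=j\psi(\theta)+k\psi(a\theta)$. Choosing $\theta=\hth$ in the supremum that defines $\psi_U^*$, we get from \eqref{losses}
\[
\psi_U^*(w\bX)\ge w\ip{\hth}{\bX}-j\psi(\hth)-k\psi(a\hth)=w\Ls{-1}+ka(1-a)\Ls{\alpha}.
\]
A normal pair with the covariance of $(U,S_n)$ has mutual information $-(p/2)\log(1-w^2/vn)$. The quantity $I(U;S_n)$ exceeds this by $\Delta(U,S_n)-\Delta(U)-\Delta(S_n)$. Moreover $(U,S_n)$ is a linear image of three independent sums of lengths $j$, $k$ and $n-j-k$. By data processing,
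\begin{equation}
\label{weighted}
w\,\EL{-1}+ka(1-a)\,\EL{\alpha}\le-\frac p2\log\Bigl(1-\frac{w^2}{vn}\Bigr)+\Delta_j+\Delta_k+\Delta_{n-j-k}.
\end{equation}
Note that
\[
\frac{w^2}{v}=w+ka(1-a)\frac wv,\qquad \frac wv\le1+\frac kj,\qquad \frac{w^2}{v}\le 2j\le \frac n2 .
\]
Use $-\log(1-x)\le x+x^2$ on $[0,1/2]$, the estimate \eqref{ent}, and the lower bound for $\EL{-1}$. The terms $wp/2n$ on the two sides of \eqref{weighted} cancel, and we are left with
\[
\frac{2n}{p}\EL{\alpha}\le1+\frac kj+\frac{C}{a(1-a)}\Bigl(\frac{j^2}{kn}+\frac{n\log n}{k^2}+\frac{j}{k\sqrt n}\Bigr).
\]
For $n$ larger than a universal constant, take $j=\lfloor n^{5/7}\rfloor$ and $k=\lfloor n^{4/7}\rfloor$. The right-hand side is then at most $1+Cn^{-1/7}(\log n)/\{a(1-a)\}$. For smaller $n$, use $\Ls{\alpha}\le\Ls{-1}/a$ and \eqref{upperKL}. We have proved the following result.

\begin{theo}
\label{th1}
Let $-1\le\alpha<1$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for every $p\ge1$, every model satisfying C.1, every $\theta\in\Theta$ and every $n\ge2$,
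\[
\Bigl|\frac{2n}{p}\,\EL{\alpha}-1\Bigr|\le C_\alpha\,n^{-1/8}.
\]
Moreover $\displaystyle\EL{\alpha}\le\frac{2p}{1-\alpha}\log\frac n{n-1}$.
\end{theo}

For the original $\alpha$-divergence, the risk is asymptotically a universal function of $p/n$.

\begin{coro}
\label{co1}
Let $|\alpha|<1$. As $n\to\infty$, uniformly in $p$, in the models satisfying C.1 and in $\theta$,
\[
\ED{\alpha}=(1+o(1))\,\frac4{1-\alpha^2}\Bigl\{1-\exp\Bigl(-\frac{(1-\alpha^2)\,p}{8n}\Bigr)\Bigr\}.
\]
\end{coro}
\begin{proof}
Write $\Dv{\alpha}=F(\Ls{\alpha})$, where $F$ is concave and increasing with $F(0)=0$ and $F'(0)=1$. The claim is that $\ED{\alpha}\sim F(p/2n)$. The upper bound follows from Jensen's inequality and Theorem \ref{th1}.

For the lower bound it suffices, by passing to subsequences, to treat sequences along which $p\to\infty$ or $p$ is bounded. If $p\to\infty$, fix $\eta\in(0,1)$ and apply \eqref{lower} to $\mathcal E=\{\Ls{\alpha}<(1-\eta)p/2n\}$. This gives $q\eta/2\le C/\sqrt n+2/\sqrt p\to0$, while $\ED{\alpha}\ge(1-q)(1-\eta)F(p/2n)$. If $p$ is bounded, apply \eqref{lower} to $\mathcal E=\{\Ls{\alpha}\le n^{-1/2}\}$. Then $q\to1$ by Markov's inequality, and $F(\Ls{\alpha})\ge(1-n^{-1/2})\Ls{\alpha}$ on $\mathcal E$. Hence $\ED{\alpha}\ge(1-o(1))\,p/2n\ge(1-o(1))F(p/2n)$.
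\end{proof}

We turn to $\alpha=1$, where \eqref{weighted} says nothing about $\EL{\alpha}$ because $a=0$. Put
\[
J\triangleq\Ls{1}+\Ls{-1}=\ip{\hth}{\bX}.
\]
This is the radial derivative of $\psi^*$ at $\bX$, so we wish to compare $\psi^*$ at $\bX$ and at a dilation of $\bX$. A dilation may leave the support of $\mu$. We therefore use the minorant
\[
\varphi(x)\triangleq\sup_{|\theta|\le M}\{\ip{\theta}{x}-\psi(\theta)\},\qquad M\triangleq(np)^7 .
\]
It is convex and $M$-Lipschitz, and $0\le\varphi\le\psi^*$. In Appendix 2 we prove that there are universal constants $C_0,C_1$ with the following property. If $n\ge C_0\log^2(2p)$, then $\varepsilon\triangleq C_1\log(np)/\sqrt n\le1/2$ and
\begin{gather}
E\bigl[J\,1_{\{|\hth|>M\}}\bigr]\le Cn^{-2},\label{tail}\\
E[\varphi(\lambda\bX)]\le\lambda^2\,\frac p{2n}\,(1+C\varepsilon)\qquad(1\le\lambda\le2).\label{dilation}
\end{gather}
Let $\eta=\sqrt\varepsilon$. On $\{|\hth|\le M\}$ we have $\varphi((1+\eta)\bX)\ge\psi^*(\bX)+\eta J$, and $\psi^*(\bX)\le J$ always holds. Hence
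\[
\EL{-1}+\eta\,E[J]\le(1+\eta)^2\frac p{2n}(1+C\varepsilon)+Cn^{-2}.
\]
The lower bound for $\EL{-1}$ gives $E[J]\le(p/n)(1+C\eta)$. Subtracting $\EL{-1}$ once more, and recalling \eqref{lower} for $\alpha=1$, we obtain the second result.

\begin{theo}
\label{th2}
For every model satisfying C.1, every $\theta\in\Theta$ and every $n\ge C_0\log^2(2p)$,
\[
\Bigl|\frac{2n}{p}\,\EL{1}-1\Bigr|\le C\Bigl(\frac{\log^2(np)}{n}\Bigr)^{1/4}.
\]
\end{theo}

The dimension cannot be removed from this statement (for the proof, see Appendix 2).

\begin{theo}
\label{th3}
There are universal constants $C_2,c>0$ such that, for every $n\ge2$ and $p\ge(C_2n)^n$, some $p$-dimensional model satisfying C.1 has a parameter value at which
\[
\frac{2n}{p}\,\EL{1}\ge c\,\frac{p^{1/n}}{n}.
\]
In particular, the supremum of this ratio over the models satisfying C.1 and their parameters tends to infinity if $p\to\infty$ and $2\le n\le\log p/\log\log p$.
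\end{theo}

Let $X'$ be a new observation, and let
\[
B\triangleq E_\theta\Bigl[\sum_{i=1}^n\log f(X_i;\hth)-n\log f(X';\hth)\Bigr].
\]
This is the bias of the maximized log-likelihood, which A.I.C. replaces by $p$. Since $B=n(\EL{1}+\EL{-1})$, the three theorems give the following.

\begin{coro}
Under C.1, $B/p\to1$ uniformly in the model and the parameter if $n/\log^2(2p)\to\infty$. If $p\to\infty$ and $2\le n\le\log p/\log\log p$, the supremum of $B/p$ over the same class tends to infinity.
\end{coro}

We do not claim that the exponents $1/8$ and $1/4$ above are optimal.

\section{Examples}
\label{sec:ex}
--\textit{Example 1}--

Let the $p$ coordinates be independent exponential variables with unknown means. With $\kappa_n=\log n-\Gamma'(n)/\Gamma(n)$, direct integration gives
\[
\EL{-1}=p\,\kappa_n=\frac p{2n}+\frac p{12n^2}+O(pn^{-4}),\qquad
\EL{1}=p\Bigl(\frac1{n-1}-\kappa_n\Bigr).
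\]
Now let $p=1$ and let the true mean be one. The integral defining $\Ls{\alpha}$ diverges when $a/\bX+1-a\le0$. If $|\alpha|>1$, this has positive probability, so $\EL{\alpha}=\ED{\alpha}=\infty$ for every $n$. The range of $\alpha$ in our theorems therefore cannot be enlarged.
\\
\\
--\textit{Example 2}--

Consider $N_d(0,\Sigma)$, where $\Sigma^{-1}$ ranges over the positive definite members of a $p$-dimensional linear space of symmetric matrices. The statistic $XX^t$ of one observation does not satisfy C.1. But the sum of $d+1$ such matrices has a density proportional to $\exp(-\tr\Sigma^{-1}W/2)$ on the positive definite cone. This is log-concave, and so is its projection on the linear space.

Since $\Ls{\alpha}$ is additive over independent observations, we may group the data into blocks of size $d+1$. If $n$ is a multiple of $d+1$ and $n\ge2(d+1)$, Theorem \ref{th1} gives
\[
\Bigl|\frac{2n}{p}\,\EL{\alpha}-1\Bigr|\le C_\alpha\Bigl(\frac{d+1}{n}\Bigr)^{1/8}\qquad(-1\le\alpha<1),
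\]
whatever $p$ and $\Sigma$ are. For the unrestricted model, $p=d(d+1)/2$, and the ratio of the second term to the first in Example 2 of \cite{Sheena1} is about $d/3n$ for $\alpha=-1$. Thus the relevant size in that example is the number of observations needed for log-concavity, which is much smaller than $p$.
\\
\\
--\textit{Example 3}--

This example shows that the second term of the classical expansion, unlike the first, is not valid uniformly in $p$. Let $\mu$ be $N_p(0,I)$ conditioned on $|x|^2\le p$, and let $\theta=0$. Its covariance is $\sigma_p^2I$ with $\sigma_p\to1$, and its third moments vanish. The coefficient of $n^{-2}$ in $\EL{-1}$ given in \cite{Sheena1} reduces to
\[
\frac18\bigl\{2p-\sigma_p^{-4}\operatorname{Var}|X|^2\bigr\}=(1+o(1))\frac p{2\pi}\qquad(p\to\infty).
\]
Here we used $\operatorname{Var}|X|^2\sim2p(1-2/\pi)$, which follows from the central limit theorem for $\chi_p^2$.

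On the other hand, a law $\nu$ on the ball with mean $x$ has total variance at most $p-|x|^2$. The entropy bound \eqref{gaussKL} in Appendix 2 then gives $\KL(\nu\|N_p(0,I))\ge-(p/2)\log(1-|x|^2/p)$. The ball has normal probability at least $1/2$, so $\psi^*(x)$ obeys the same bound with $\log2$ subtracted. By Jensen's inequality, for each $n\ge2$,
\[
\liminf_{p\to\infty}\frac1p\,\EL{-1}\ge\frac12\log\frac n{n-1}\ge\frac1{2n}+\frac1{4n^2}.
\]
Since $1/4>1/2\pi$, the remainder after two terms is not $o(p/n^2)$ uniformly in $p$.

\section{Appendix 1}
\subsection{Known Results on Log-concave Distributions}
\begin{itemize}
\item[(F1)] Log-concavity is preserved by linear maps, convolution, exponential tilting and restriction to convex sets. A log-concave density decays exponentially. Hence $\Theta$ is open under C.1, and $\nabla\psi$ is a diffeomorphism from $\Theta$ onto the interior of the support of $\mu$, with inverse $\nabla\psi^*$ (see \cite{BN}). For $x$ in this interior, $\psi^*(x)$ is the minimum of $\KL(\nu\|\mu)$ over the laws $\nu$ with mean $x$.

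\item[(F2)] Let $Y$ have a log-concave density $e^{-V}$ on $\R^p$. Then $\operatorname{Var}V(Y)\le p$ (see \cite{FMW}). If $E[Y]=0$, then $V(0)\le\inf V+p$ (see \cite{Frad}). If $Y^*$ is a convex combination of possibly dependent copies of $Y$ and has a density, then $h(Y^*)\le E[V(Y^*)]\le h(Y)$. This last observation is due to Cover and Zhang \cite{CZ}.

\item[(F3)] (Functional Santal\'o inequality \cite{AKM}.) If $F$ is convex, $0<\int e^{-F}<\infty$, and $e^{-F}$ has barycenter $0$, then $\int e^{-F}\int e^{-F^*}\le(2\pi)^p$.

\item[(F4)] (Letwin \cite{Letwin}, Theorem 1.2 and the proof of Theorem 1.1.) If $Y$ is isotropic and log-concave, then $\|E[\ip{Y}{u}YY^t]\|^2\le8|u|^2$ for all $u\in\R^p$.

\item[(F5)] (Chen and Klartag \cite{CK}, Theorem 1.4, with the Riesz representation theorem.) If $Y$ is isotropic and log-concave, there is a matrix field $\tau$ such that $E\|\tau(Y)\|^2\le2p$ and $E[Y\phi(Y)]=E[\tau(Y)\nabla\phi(Y)]$ for every $\phi\in C_c^\infty(\R^p)$. Applying this to truncations of linear functions gives $E[\tau]=I$, hence $E\|\tau-I\|^2\le p$.

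\item[(F6)] (Stochastic localization \cite{Eldan}; see \cite{KL2} for this formulation.) Let $X$ be isotropic and log-concave. Observe the process $tX+W_t$, where $W$ is an independent Brownian motion. The conditional law of $X$ at time $t$ is log-concave. Let $\xi_t$ and $A_t$ be its mean and covariance, and let $T_{t,k}$ be the $k$th slice of its third central moment tensor. Then $A_t\preceq I/t$, $\xi_t\to X$ as $t\to\infty$, and for a Brownian motion $B$ of the observed filtration,
\[
d\xi_t=A_t\,dB_t,\qquad dA_t=\sum_kT_{t,k}\,dB_t^k-A_t^2\,dt .
\]

\item[(F7)] (Matrix Chernoff inequality \cite{Tropp}.) If $Q_1,\dots,Q_n$ are independent $p\times p$ matrices with $0\preceq Q_i\preceq RI$ and $E[Q_i]\preceq I$, then for $0<\varepsilon\le1$,
\[
P\Bigl(\lambda_{\max}\Bigl(\sum_iQ_i\Bigr)>(1+\varepsilon)n\Bigr)\le p\,e^{-\varepsilon^2n/3R}.
\]
\end{itemize}
In the rest of this appendix, $\mu$ is isotropic and satisfies C.1.

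\subsection{Variation of the Fisher Metric}
\begin{lemma}
\label{lem:metric}
Let $\theta\in\Theta$, $0\le b\le1$ and $\gamma(s)=\ip{\theta}{g(s\theta)\theta}$. Then
\begin{equation}
\label{metric}
\bigl\|\log\bigl(g(b\theta)^{-1/2}g(\theta)g(b\theta)^{-1/2}\bigr)\bigr\|^2\le8\int_b^1\gamma(s)\,ds .
\end{equation}
In particular $\|\log g(\theta)\|^2\le8\ip{\theta}{\nabla\psi(\theta)}$. Moreover $\ip{\theta}{\nabla\psi(\theta)}\ge|\theta|/3$ if $|\theta|\ge1$.
\end{lemma}
\noindent
-\textit{ Proof }-\\
Let $g_s=g(s\theta)$. Its derivative $\dot g_s$ is the third cumulant tensor at $s\theta$, contracted with $\theta$. Applying (F4) to the standardized distribution at $s\theta$ gives
\[
\|g_s^{-1/2}\dot g_sg_s^{-1/2}\|^2\le8\gamma(s).
\]
The left-hand side is the squared speed of $s\mapsto g_s$ in the invariant Riemannian metric on positive definite matrices. The left-hand side of \eqref{metric} is the squared distance in that metric (see \cite{Bhatia}, Chapter 6). The Cauchy--Schwarz inequality proves \eqref{metric}.

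For $u=\theta/|\theta|$, the function $r(s)=\ip{u}{g(su)u}$ satisfies $r(0)=1$ and $|r'|\le\sqrt8\,r^{3/2}$. Thus $r(s)\ge(1+\sqrt2s)^{-2}$. If $|\theta|\ge1$, then $\ip{u}{\nabla\psi(\theta)}\ge\int_0^1r(s)\,ds\ge1/3$. \qed

\subsection{Entropy of Sums}
Sharper forms of the next lemma have appeared recently; see Maitre \cite{Maitre}. We give a short proof of the form that we need. Its first step is the Stein kernel argument of \cite{NPS} and \cite{CFP}.

\begin{lemma}
\label{lem:ent}
$\Delta_n\le Cp\,n^{-1}\log2n$ for every $n\ge1$.
\end{lemma}
\noindent
-\textit{ Proof }-\\
Let $Y=S_n/\sqrt n$ and $\bar\tau=n^{-1}\sum_i\tau(X_i)$, with $\tau$ from (F5). Then $E[Y\phi(Y)]=E[\bar\tau\nabla\phi(Y)]$ and $E\|\bar\tau-I\|^2\le p/n$. For $u>0$, put $Y_u=Y+\sqrt u\,Z$, and let $\rho_u$ be the gradient of its log-density. Integration by parts in $Y$ and in $Z$ gives
\[
Y_u+(1+u)\rho_u(Y_u)=u^{-1/2}E[(\bar\tau-I)Z\mid Y_u].
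\]
By de Bruijn's identity,
\[
-\frac d{du}\Delta(Y_u)=\frac12E\Bigl|\rho_u(Y_u)+\frac{Y_u}{1+u}\Bigr|^2\le\frac{p}{2n\,u(1+u)^2}.
\]
Since $\Delta(Y_u)\to0$ as $u\to\infty$, we get $\Delta(Y_u)\le(p/2n)\log(1+u^{-1})$. Taking $u=n^{-4}$ gives
\begin{equation}
\label{smooth}
h(Y+n^{-2}Z)\ge\frac p2\log2\pi e-\frac p{2n}\log(1+n^4).
\end{equation}

Let $Y',Y''$ be independent copies of $Y$, and put $W=(Y'+Y'')/(\sqrt2\,n)$. The submodularity of the entropy of independent sums \cite{Madiman} gives
\[
h(Y+n^{-2}Z)\le h(Y+W+n^{-2}Z)\le h(Y+W)+h(W+n^{-2}Z)-h(W).
\]
By (F2), $h(Y+W)\le h(Y)+p\log(1+\sqrt2/n)$. The normal law maximizes entropy for a given covariance, so
\[
h(W+n^{-2}Z)-h(W)\le\Delta_{2n}+\frac p2\log(1+n^{-2}).
\]
Comparing with \eqref{smooth}, we obtain $\Delta_n-\Delta_{2n}\le Cp\,n^{-1}\log2n$. For fixed $\mu$, $\Delta_m\to0$ as $m\to\infty$ by the entropic central limit theorem (see \cite{EMZ} for log-concave vectors). Summation over $n,2n,4n,\dots$ completes the proof. \qed

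\subsection{Volume of Divergence Neighborhoods}
\begin{lemma}
\label{lem:vol}
For $\beta\ge1$, $\ \log\int e^{-\beta\psi^*(x)}dx\le(p/2)\log(2\pi/\beta)+Cp/\sqrt\beta$.
\end{lemma}
\noindent
-\textit{ Proof }-\\
We construct a random parameter with mean zero, large entropy and small $E[\psi]$, and then apply (F3). A normal vector will not do, because it may leave $\Theta$.

Let $\Phi$ be the Legendre transform of $\psi(\theta)+|\theta|^2/2$. It is finite, smooth and nonnegative, with $\Phi(z)\le|z|^2/2$, and it tends to infinity with $|z|$. Its gradient is a diffeomorphism from $\R^p$ onto $\Theta$. If $\theta=\nabla\Phi(z)$, then
\[
z=\theta+\nabla\psi(\theta),\qquad\nabla^2\Phi(z)=(I+g(\theta))^{-1}.
\]
For $v>0$, let $z_v$ be the unique minimizer of $z\mapsto E[\Phi(z+\sqrt vZ)]$, and let $H(v)$ be the minimum. Put
\[
\zeta=z_v+\sqrt vZ,\qquad\vartheta=\nabla\Phi(\zeta),\qquad t(v)=E\bigl[\tr(I+g(\vartheta))^{-1}\bigr].
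\]
Minimality gives $E[\vartheta]=0$. Integration by parts gives $E\ip{\vartheta}{Z}=\sqrt v\,t(v)$. Hence
\[
E|\vartheta|^2+E\ip{\vartheta}{\nabla\psi(\vartheta)}=E\ip{\vartheta}{\zeta}=v\,t(v)\le vp .
\]
By Lemma \ref{lem:metric}, $E\|\log g(\vartheta)\|^2\le8vp$. The functions $1/(1+e^s)$ and $\log(1+e^s)$ have Lipschitz constants $1/4$ and $1$. Therefore
\begin{equation}
\label{trace}
|t(v)-p/2|\le p\sqrt v,\qquad E[\log\det(I+g(\vartheta))]\le p\log2+3p\sqrt v .
\end{equation}
The second inequality gives
\[
h(\vartheta)\ge\frac p2\log\frac{2\pi ev}{4}-3p\sqrt v .
\]
The point $z_v$ is smooth in $v$ by the implicit function theorem, and the heat equation gives $H'(v)=t(v)/2$. Also $H(0+)=0$. So $H(v)\ge vp/4-pv^{3/2}/3$. By the Cauchy--Schwarz inequality,
\[
E|\vartheta|^2\ge v\,t(v)^2/p\ge v\,(t(v)-p/4)\ge vp/4-pv^{3/2}.
\]
Consequently
\[
E[\psi(\vartheta)]=E\ip{\vartheta}{\zeta}-\tfrac12E|\vartheta|^2-H(v)\le vp/8+2pv^{3/2}.
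\]

Take $v=4/\beta$. Since $E[\vartheta]=0$, the Gibbs variational inequality gives, for every $x_0\in\R^p$,
\[
\log\int e^{\beta\{\ip{\theta}{x_0}-\psi(\theta)\}}d\theta\ge h(\vartheta)-\beta E[\psi(\vartheta)]\ge\frac p2\log\frac{2\pi}\beta-\frac{Cp}{\sqrt\beta}.
\]
Let $x_0$ be the barycenter of $e^{-\beta\psi^*}$, and apply (F3) to $F(y)=\beta\psi^*(x_0+y)$. Since $F^*(\beta\theta)=\beta\{\psi(\theta)-\ip{\theta}{x_0}\}$, the product of $\int e^{-\beta\psi^*}$ and the integral just estimated is at most $(2\pi/\beta)^p$. This proves the lemma. \qed

\section{Appendix 2 -Complementary Proof-}
\subsection{Proof of \eqref{tail}}
We show that $E[J^2]\le Cn^5p^6$ for $n\ge9$, which we may assume by enlarging $C_0$. By Lemma \ref{lem:metric}, $|\hth|>M$ implies $J>M/3$. So \eqref{tail} will follow from $E[J1_{\{J>M/3\}}]\le3E[J^2]/M$.

In this subsection $e^{-V}$ is the density of $\mu$, and $h_0=E[V(X)]$. Let $V(y)<\infty$ and $0<\delta<1/2$. The law of $(1-\delta)y+\delta X$ has mean $(1-\delta)y$. By convexity of $V$, its divergence from $\mu$ is at most $(1-\delta)(V(y)-h_0)+p\log(1/\delta)$. Hence
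\[
\psi^*((1-\delta)y)\le(V(y)-h_0)_++p/\delta .
\]
If $\bX=(1-2\delta)y$, convexity of $\psi^*$ gives $\delta J\le\psi^*((1-\delta)y)$. Thus
\begin{equation}
\label{crude}
J\le\delta^{-2}\{(V(y)-h_0)_++p\}.
\end{equation}

We now find such a representation of $\bX$. For $0<\eta\le1/p$, put $r=e^{V(X)-V((1+\eta)X)}$. Convexity and (F2) give $r\le e^{\eta(V(0)-V(X))}\le e^{\eta p}$, while $E[r]=(1+\eta)^{-p}\ge e^{-\eta p}$. Markov's inequality for $e^{\eta p}-r$ gives $P(r<1/2)\le5\eta p$.

Let $\kappa$ be the least integer $k\ge0$ such that some observation $X_i$ has $r\ge1/2$ for $\eta=2^{-k}/p$. Then $P(\kappa>k)\le(5\cdot2^{-k})^9$, so $E[2^{8\kappa}]\le C$. With this $i$ and $\eta$,
\[
\bX=\frac1n\sum_{l\ne i}X_l+\frac1{n(1+\eta)}\,(1+\eta)X_i=(1-2\delta)y,\qquad
\delta=\frac{\eta}{2n(1+\eta)}\ge\frac{2^{-\kappa}}{4np}.
\]
Here $y$ is a convex combination of $(1+\eta)X_i$ and the other observations. Hence $V(y)\le\max_lV(X_l)+\log2$.

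Finally, $V(0)\le h_0$ by Jensen's inequality, so
\[
E[e^{(V(X)-h_0)/2}]\le\int e^{-(V(x)+V(0))/2}dx\le\int e^{-V(x/2)}dx=2^p .
\]
It follows that $E[\max_l(V(X_l)-h_0)_+^4]\le Cnp^4$. The claim follows from \eqref{crude} and the Cauchy--Schwarz inequality. \qed

\subsection{Proof of \eqref{dilation}}
We compare $\bX$ with a normal vector, and the normal vector with a posterior mean, to which \eqref{channel} applies. The first comparison follows the method of Eldan and Lehec \cite{EL}, who use an argument of Maurey, and is related to \cite{EMZ}. The second follows the method of Bizeul and Klartag \cite{BK}; see also \cite{Bizeul}. We use the notation of (F6).
\\
\\
-\textit{ Stability of the covariance }-\\
For $0<e\le1$, let $\sigma_e$ be the first time at which $\|A_t-I\|_{\rm op}=e$. Before $\sigma_e$ we have $\|A_t\|_{\rm op}\le2$. By (F4), a unit vector $u$ then satisfies
\[
\sum_k|T_{t,k}u|^2\le8\|A_t\|_{\rm op}^3\le64 .
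\]
Let $N_t$ be the martingale part of $A_t-I$, stopped at $\sigma_e$. For symmetric $N$ and $T$, the second derivative of $\tr e^{N}$ in the direction $T$ is at most $\tr(e^NT^2)$. By It\^o's formula, $\exp(-32s^2t)\tr\exp(\pm sN_t)$ are therefore supermartingales for each $s>0$. If $t\le e/8$, the drift of $A$ up to time $t\wedge\sigma_e$ has operator norm at most $e/2$. The maximal inequality with $s=e/(128t)$ gives
\begin{equation}
\label{exit}
P(\sigma_e\le t)\le2p\exp\Bigl(-\frac{e^2}{512\,t}\Bigr)\qquad(t\le e/8).
\end{equation}
-\textit{ From a normal vector to a posterior mean }-\\
Let $t\le\varepsilon/8$. For $s\le t$, put $u(s,x)=E[\varphi(x+(1-\varepsilon)\sqrt{t-s}\,Z)]$. This function is convex in $x$ and solves $\partial_su+\frac12(1-\varepsilon)^2\tr\nabla^2u=0$. Since $A_s^2\succeq(1-\varepsilon)^2I$ before $\sigma_\varepsilon$, the process $u(s,\xi_s)$ is a submartingale up to time $t\wedge\sigma_\varepsilon$. Using the Lipschitz property of $\varphi$, and then its convexity, we get
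\[
u(0,0)\le E[\varphi(\xi_{t\wedge\sigma_\varepsilon})]+M\sqrt{pt}\,P(\sigma_\varepsilon\le t)
\le E[\varphi(\xi_t)]+M\sqrt{pt}\,P(\sigma_\varepsilon\le t).
\]
By \eqref{channel}, $E[\varphi(\xi_t)]\le E[\psi^*(\xi_t)]\le I(X;tX+W_t)\le pt/2$. Hence
\begin{equation}
\label{comp1}
E[\varphi((1-\varepsilon)\sqrt t\,Z)]\le\frac{pt}2+2Mp\sqrt{pt}\,\exp\Bigl(-\frac{\varepsilon^2}{512\,t}\Bigr).
\end{equation}
-\textit{ From the sample mean to a normal vector }-\\
Let $0<t_0\le1/8$ and $R=2/t_0$, and suppose that $R\le\varepsilon n$. Define a stopping time by $\sigma=\sigma_1$ if $\sigma_1\le t_0$, and $\sigma=\infty$ otherwise. Put
\[
\tilde X=\xi_\sigma,\qquad Q=\int_0^\sigma A_t^2\,dt .
\]
Then $Q\preceq(4t_0+1/t_0)I\preceq RI$ and $E[Q]=\operatorname{Cov}\tilde X\preceq I$. Also $\tilde X=X$ unless $\sigma_1\le t_0$. The complex exponential martingale of $\xi$ is bounded up to time $\sigma$, so
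\begin{equation}
\label{charf}
E\bigl[\exp\{\sqrt{-1}\,\ip{y}{\tilde X}+\ip{y}{Qy}/2\}\bigr]=1\qquad(y\in\R^p).
\end{equation}

Take independent copies $(X_i,\tilde X_i,Q_i)$, $1\le i\le n$. Let $\chi_i$ be the indicator of the event $\sum_{l<i}Q_l\preceq(1+\varepsilon)nI$, and put
\[
\tilde S=\sum_i\chi_i\tilde X_i,\qquad\tilde Q=\sum_i\chi_iQ_i\preceq(1+2\varepsilon)nI .
\]
By successive conditioning, \eqref{charf} also holds for $(\tilde S,\tilde Q)$. Computing the characteristic function, we find that
\[
\tilde S+\{(1+2\varepsilon)nI-\tilde Q\}^{1/2}Z\ \sim\ N_p(0,(1+2\varepsilon)nI).
\]
Apply Jensen's inequality in $Z$. Since $E|S_n|^2=np$ and $E|\tilde S|^2\le np$, we get for $1\le\lambda\le2$
\begin{equation}
\label{comp2}
E[\varphi(\lambda\bX)]\le E\Bigl[\varphi\Bigl(\lambda\sqrt{\tfrac{1+2\varepsilon}n}\,Z\Bigr)\Bigr]+4M\sqrt{p/n}\;P(\tilde S\ne S_n)^{1/2}.
\end{equation}
By \eqref{exit} and (F7),
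\[
P(\tilde S\ne S_n)\le2np\exp\Bigl(-\frac1{512\,t_0}\Bigr)+p\exp\Bigl(-\frac{\varepsilon^2nt_0}6\Bigr).
\]
-\textit{ Choice of the constants }-\\
Put $\ell=\log(np)$, so that $\varepsilon^2n=C_1^2\ell^2$. Take
\[
t_0=\frac1{C_3\ell},\qquad t=\frac{\lambda^2(1+2\varepsilon)}{(1-\varepsilon)^2n}.
\]
Choose first $C_3$, then $C_1$, and then $C_0$ sufficiently large. If $n\ge C_0\log^2(2p)$, the conditions $\varepsilon\le1/2$, $t_0\le1/8$, $t\le\varepsilon/8$ and $R\le\varepsilon n$ all hold. Since $M=e^{7\ell}$, the last terms of \eqref{comp1} and \eqref{comp2} are at most $n^{-2}$. Therefore $E[\varphi(\lambda\bX)]\le pt/2+2n^{-2}$, which is \eqref{dilation}. \qed

\subsection{Proof of Theorem \ref{th3}}
We restrict a product measure by a convex constraint that the observations almost never feel, but that the fitted distribution does. Throughout, $C_2$ is sufficiently large and $p\ge(C_2n)^n$. We do not standardize the model in this proof.
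\\
\\
-\textit{ The model }-\\
Put
\[
q=\lfloor p/n^2\rfloor,\qquad s=p-q\ge3p/4,\qquad\eta=2q^{-1/n},\qquad\delta=30\eta .
\]
Since $(2n^2)^{1/n}\le3$, we have $\delta\le180\,p^{-1/n}$. Thus $\delta$ and $n^3/s$ are as small as we wish.

Let $\mu_0$ be the law of $(W,Y)\in\R^q\times\R^s$, where the $W_i$ are standard exponential, the $Y_i$ are standard normal, and all are independent. Let $\mu$ be $\mu_0$ conditioned on the convex set
\[
\mathcal C=\Bigl\{(w,y)\ \Big|\ |y|^2\le s+\frac s{4n}\Bigl(1+\frac{w_i}\eta\Bigr)\text{ for all }i\le q\Bigr\}.
\]
Then C.1 holds. The true parameter is $0$.

Chebyshev's inequality gives $1-\mu_0(\mathcal C)\le32n^2/s$. So the laws of the sample under $\mu$ and $\mu_0$ are at total variation distance at most $32n^3/s$. By symmetry and the Cauchy--Schwarz inequality, the mean of $\mu$ is $m=(\omega,\dots,\omega,0,\dots,0)$ with $1/2\le\omega\le3/2$.

Write $\bX=(w,y)$ and consider the event
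\begin{equation}
\label{event}
\min_iw_i\le\eta,\qquad\frac{3s}{4n}\le|y|^2\le\frac{2s}n .
\end{equation}
Under $\mu_0$, each $w_i$ is at most $\eta$ with probability at least $(1-e^{-\eta})^n\ge(\eta/2)^n=1/q$, independently of the others. Also $n|y|^2\sim\chi_s^2$. Hence \eqref{event} has probability at least $1/2$ under $\mu$. From now on we assume \eqref{event}, and put
\[
\Psi=\sum_i(w_i-1-\log w_i)+\frac{|y|^2}2+\log\mu_0(\mathcal C).
\]
-\textit{ Lower bound at $\bX$ }-\\
If $Y$ is a random vector in $\R^s$ with mean $y$ and $E|Y-y|^2=su$, the maximum entropy property of the normal law gives
\begin{equation}
\label{gaussKL}
\KL(Y\|N_s(0,I))\ge\frac{|y|^2}2+\frac s2(u-1-\log u).
\end{equation}
Let $\nu$ be a law on $\mathcal C$ with mean $\bX$. Average the constraint belonging to the smallest $w_i$. This gives $E_\nu|Y|^2\le s+s/2n$, so $u\le1-1/4n$ and $u-1-\log u\ge1/(32n^2)$.

The divergence of $\nu$ from the product measure $\mu_0$ is at least the sum of the divergences of its marginals. The marginal of $W_i$ contributes at least $w_i-1-\log w_i$. By (F1),
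\begin{equation}
\label{atX}
\psi^*(\bX)\ge\Psi+\frac s{64n^2}.
\end{equation}
-\textit{ Upper bound at a nearby point }-\\
Let $x_\delta=(1-\delta)\bX+\delta m$ and $y'=(1-\delta)y$. We construct a law $\nu$ with mean $x_\delta$, under which $W_1,\dots,W_q,Y$ are independent.

Let $W_i-\delta\omega$ be exponential with mean $(1-\delta)w_i$. Its contribution to $\KL(\nu\|\mu_0)$ is
\[
(1-\delta)w_i+\delta\omega-1-\log\{(1-\delta)w_i\}\le w_i-1-\log w_i+4\delta .
\]
Let $Y=y'+Z'$, where $Z'$ is a standard normal vector conditioned on the symmetric event that both $|y'+Z'|^2$ and $|y'-Z'|^2$ are at most $s+4s/n$. Before conditioning, each of these has mean at most $s+2s/n$ and variance at most $6s$. So the event has probability at least $1/2$. Hence $Y$ has mean $y'$ and contributes at most $|y|^2/2+\log2$.

Since $W_i\ge\delta\omega\ge15\eta$, the law $\nu$ is supported on $\mathcal C$. Therefore
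\begin{equation}
\label{atXd}
\psi^*(x_\delta)\le\Psi+4\delta q+\log2 .
\end{equation}
-\textit{ Conclusion }-\\
For large $C_2$, \eqref{atX} and \eqref{atXd} give $\psi^*(\bX)-\psi^*(x_\delta)\ge p/(256n^2)$. By convexity of $\psi^*$, on the event \eqref{event},
\[
\Ls{1}+\Ls{-1}=\ip{\hth}{\bX-m}\ge\frac{\psi^*(\bX)-\psi^*(x_\delta)}\delta\ge\frac{c\,p^{1+1/n}}{n^2}.
\]
The left-hand side is always nonnegative, and $\EL{-1}\le2p/n$ by \eqref{upperKL}. Hence
\[
\frac{2n}p\,\EL{1}\ge\frac{c\,p^{1/n}}{n}-4 .
\]
Since $p^{1/n}/n\ge C_2$, the last term is absorbed by halving $c$. Finally, $n\le\log p/\log\log p$ implies $p^{1/n}/n\ge\log\log p$, which gives the last statement of the theorem. \qed

\end{document}
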